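# How Many Neighbors Does the Fermat Distance Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Fermat distance is defined by shortest paths in a complete graph, but it is usually computed on a $k$-nearest neighbors ($k$-NN) graph. Existing theory shows that the two computations agree when $k$ is a large multiple of $\log n$. We determine how many neighbors are actually required. For $n$ observations on a closed $d$-dimensional manifold and a power $\alpha>1$, there is a sharp threshold at
$$k=\Big(\frac1d+\frac1{\alpha-1}\Big)\frac{\log n}{\log\log n}.$$
Above it, almost all pairwise distances are computed exactly. Below it, almost none are. The constant comes from the longest edge of an optimal path, which we show has order $n^{-1/d}(\log n)^{1/(\alpha+d-1)}$. For simultaneous exactness on all pairs, we show that the required multiple of $\log n$ grows with the dimension as $2^{d/\alpha}$, exponentially improving the known bounds.

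**Key words**: first-passage percolation; manifold learning; metric learning; nearest neighbor graphs; sharp thresholds.

## 1 Introduction

Many learning procedures see their data only through pairwise distances. When the data concentrate on a manifold and form clusters, a useful distance should follow the manifold and be short inside dense regions. The sample Fermat distance does both. It charges each edge between observations the $\alpha$-th power of its Euclidean length and minimizes the total charge over paths. It has been used for semi-supervised classification (Bijral et al., 2011), clustering (McKenzie and Damelin, 2019; García Trillos et al., 2024) and topological data analysis (Fernández et al., 2023).

Searching the complete graph is expensive, so implementations keep only the edges of a $k$-NN graph. How large must $k$ be for this to leave the distance unchanged? Chu et al. (2020), Groisman et al. (2022) and Little et al. (2022) all give sufficient conditions of order $\log n$. That order looks natural, because it is also where $k$-NN graphs become connected. To our knowledge, however, neither the correct order for a given pair nor the correct dependence on the dimension for all pairs was known. We settle both questions.

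- For a given pair of points, we find the threshold with its leading constant. It has order $\log n/\log\log n$. It is the same for the mutual, directed and symmetric $k$-NN graphs, and it depends on the distribution only through $d$.
- We determine the order of the longest edge on an optimal path. This edge is much shorter than the largest gap in the sample, and its length sets the constant in the threshold.
- For exactness on all pairs, we show that $(2^{d/\alpha}+1/2)\log n$ neighbors suffice and that asymptotically $(2^{d/\alpha-1}-1)\log n$ are necessary. For $\alpha=2$, this replaces the known factor $2^d$ by the correct one, $2^{d/2}$.

Section 2 sets up the model and states the lower bound. Section 3 gives the upper bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

### 1.1 Related Work

Power-weighted shortest paths through random points were introduced by Howard and Newman (1997). Hwang et al. (2016) and Groisman et al. (2022) proved their convergence to a density-weighted geodesic distance. Quantitative results on estimating this limit include García Trillos et al. (2024) and Taupin (2026). Our question concerns the exact computation of the sample quantity.

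Three results are closest to ours. Groisman et al. (2022) showed that $k=O(\log n)$ suffices for a given pair. Chu et al. (2020) showed that $k=O(2^d\log n)$ suffices for all pairs when $\alpha=2$. Little et al. (2022) treated every $\alpha>1$ on manifolds, with $k$ proportional to
$$\frac{\max f}{\min f}\Big(\frac{4}{4^{1-1/\alpha}-1}\Big)^{d/2}\log n, \tag{1.1}$$
where $f$ is the density. The last two results exclude a long edge by finding one observation near its midpoint. Our upper bounds also use detours with many edges.

Several of our techniques come from first-passage percolation on lattices. Resampling a region to attract an optimal path is due to van den Berg and Kesten (1993); see also Andjel and Vares (2015). Counting edges by perturbing their weights goes back to Hammersley and Welsh (1965), and our variance bound is of the type proved by Kesten (1993). Nakajima (2022) determined the largest edge weight on lattice geodesics, and Proposition 1 is a continuum counterpart of his result. The comparison between paths and curves in Section C is in the spirit of Cohen et al. (2015).

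## 2 Model and Lower Bound

### 2.1 Model and Data

Let $X_1,\dots,X_n$ be independent observations with density $f$ on a manifold $\mathcal M\subset\mathbb R^D$, and fix $\alpha>1$. For a finite set $\omega\subset\mathcal M$, the *cost* of a path $(x_0,\dots,x_m)$ of distinct points of $\omega$ is $\sum_i\|x_i-x_{i-1}\|^\alpha$. Let $T(x,y)$ be the least cost of a path from $x$ to $y$, and call a minimizing path a *geodesic*. The sample Fermat distance is $T$ or $T^{1/\alpha}$, up to a normalization that plays no role here.

The *rank* of $y$ from $x$ is the number of points of $\omega\setminus\{x\}$ within distance $\|x-y\|$ of $x$. The mutual $k$-NN graph $G_k^-$ joins two points if both of their ranks are at most $k$. The symmetric graph $G_k^+$ joins them if at least one rank is. The directed $k$-NN graph lies between the two.

**Definition 1 (Exactness).** A graph on $\omega$ is *exact* for $(x,y)$ if it contains a path from $x$ to $y$ of cost $T(x,y)$.

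For statements about one pair, we fix distinct $a,b\in\mathcal M$ and take $\omega=\{a,b,X_1,\dots,X_n\}$.

### 2.2 Assumptions and Lower Bound

- **(A1)** (Manifold) $\mathcal M$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$.
- **(A2)** (Density) $f$ is continuous and strictly positive on $\mathcal M$.

All limits are taken as $n\to\infty$ with $\mathcal M$, $f$ and $\alpha$ fixed. Put
$$\kappa=\frac1d+\frac1{\alpha-1}.$$

**Theorem 1.** *Under (A1) and (A2), if $\varepsilon>0$ and $k\le(\kappa-\varepsilon)\log n/\log\log n$, then*
$$P\{G_k^+\text{ is exact for }(a,b)\}\to0.$$

Section B contains the proof. The obstruction is the following local pattern.

**Example 1 (A blocked edge).** The *lens* of an edge $\{x,y\}$ is the set of points at distance less than $\|x-y\|$ from both ends. Call the edge *blocked* if its lens contains at least $k$ points of $\omega$. A blocked edge is absent from $G_k^+$, yet it can lie on a geodesic. Indeed, let the $k$ points be near a location at distance $\lambda\|x-y\|$ from both ends, where $2^{-1/\alpha}<\lambda<1$. Passing through them costs about $2\lambda^\alpha\|x-y\|^\alpha$, which is more than the edge itself.

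We prove that the geodesic contains a blocked edge with probability tending to one. An edge with an occupied lens is never in a minimum spanning tree, so adding that tree to the graph does not avoid the lower bound.

## 3 Upper Bounds

Longer edges are easier to block, so we first determine how long the edges of a geodesic can be.

**Proposition 1.** *Under (A1) and (A2), there are $c,C>0$ such that, with probability tending to one, the geodesic from $a$ to $b$ is unique and the length $r_n$ of its longest edge satisfies*
$$c(\log n)^{1/(\alpha+d-1)}\le n^{1/d}r_n\le C(\log n)^{1/(\alpha+d-1)}.$$

This is proved in Section C. To understand the exponent, measure lengths in units of $n^{-1/d}$. An edge of length $r$ costs $r^\alpha$, as much as an ordinary detour whose length has order $r^\alpha$. Excluding all such detours requires an empty volume of order $r^{\alpha+d-1}$, and this volume cannot exceed a multiple of $\log n$.

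**Theorem 2.** *Under (A1) and (A2), if $\varepsilon>0$ and $k\ge(\kappa+\varepsilon)\log n/\log\log n$, then*
$$P\{G_k^-\text{ is exact for }(a,b)\}\to1.$$

Section D contains the proof. Its main point is that the geodesic effectively explores only $n^{1/d+o(1)}$ locations, even though dense groups of points attract it. Conditioning on two observations, and applying dominated convergence and Markov's inequality, gives the next statement about graphs on the sample alone.

**Corollary 1.** *For each of the three $k$-NN graphs, the proportion of pairs $(X_i,X_j)$ for which it is exact converges in probability to $0$ under the conditions of Theorem 1, and to $1$ under those of Theorem 2.*

Thus almost all distances are exact at $k=o(\log n)$. This is below the logarithmic scale of connectivity; see Balister et al. (2005) for the planar case. The last remaining pairs are more demanding. Let $K_n^\pm$ be the least $k$ for which $G_k^\pm$, built on the sample alone, is exact for every pair.

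**Theorem 3.** *Under (A1) and (A2), for every $\varepsilon>0$, with probability tending to one,*
$$(2^{d/\alpha-1}-1-\varepsilon)\log n\le K_n^+\le K_n^-\le(2^{d/\alpha}+1/2)\log n.$$

This is proved in Section E. For every $\alpha>1$, the base $2^{1/\alpha}$ is strictly smaller than the base in (1.1), and the lower bound shows that it is optimal. The upper bound also stays finite as $\alpha\downarrow1$ and does not involve $\max f/\min f$.

## 4 Discussion

We have located the number of neighbors at which the $k$-NN computation of a Fermat distance becomes exact. For a typical pair, the obstruction is a dense group of observations beside a moderately long edge. For all pairs, the lower bound comes from two nearby observations that are both unusually isolated.

The results are asymptotic for fixed $d$ and $\alpha$. Lower-order terms may matter at practical sample sizes, especially when $d$ is large. The bounds of Theorem 3 differ by a factor that tends to two as $d$ grows, and we have not determined the exact all-pairs constant. Manifolds with boundary and densities that vanish are not covered.

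# Supplementary Material

## A Preliminaries

Multiply all lengths by $N=n^{1/d}$, which changes neither ranks nor geodesics. Put
$$\ell=\log n,\qquad \theta=\frac d{\alpha+d-1},\qquad\text{so that}\qquad\kappa(1-\theta)=\frac1d .$$
Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$, and $\mathrm{plog}$ stands for a factor of the form $\ell^C$. All three may change from line to line.

Let $\mu$ be $n$ times the law of $X_1$, and let $B(x,r)$ be the closed Euclidean ball intersected with $\mathcal M$. Then $\mu(B(x,r))\le Cr^d$ for all $r$, and $\mu(B(x,r))\ge cr^d$ for $r\le N$. Fix a maximal $1$-separated subset of $\mathcal M$, whose $O(n)$ elements we call *sites*.

The *chart* at a site is the orthogonal projection onto its tangent space. Within distance plog of the site, it distorts distances and volumes by a factor $1+O(\mathrm{plog}/N)$, and $f$ varies by a factor $1+o(1)$.

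Let $P_m$ and $E_m$ refer to the configuration $\omega_m=\{a,b,X_1,\dots,X_m\}$, where always $|m-n|\le\mathrm{plog}$. With $h=C_0\ell^{1/d}$, call a configuration *regular* if:

- **(R1)** every ball of radius $h$ contains a point;
- **(R2)** every unit ball contains at most $\ell$ points;
- **(R3)** every path from $a$ through $j\ge\ell^2$ sample points costs at least $cj$.

For suitable $C_0$ and $c$, regularity fails with probability at most $n^{-2\alpha-3}$. For (R1) and (R2), this follows from binomial tail bounds and a union bound over sites. For (R3), the expected sum of $e^{-u\cdot\mathrm{cost}}$ over such paths is at most $(Cu^{-d/\alpha})^j\le e^{-2j}$ when $u$ is a large constant. Hence some path costs less than $j/u$ with probability at most $e^{-j}$.

If $\|x-y\|=r=o(N)$, some point of $\mathcal M$ is within $(1/2+o(1))r$ of both $x$ and $y$. For a small constant $c_0$, the ball of radius $c_0r$ about that point will be called the *central ball* of $\{x,y\}$. Every $z$ in it satisfies
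$$\|x-z\|^\alpha+\|z-y\|^\alpha\le(1-c_0)r^\alpha. \tag{A.1}$$

We will sometimes charge a *toll* in $[0,1]$ for visiting a point. A *tolled geodesic* minimizes cost plus tolls, and zero tolls are allowed. Ties are broken by a fixed rule depending only on the set $\omega$. We write $\Gamma$ for the ordinary geodesic from $a$ to $b$.

**Lemma 1.**

1. *Under (R1), every edge of a tolled geodesic has length at most $Ch$. If its length exceeds a large constant, its central ball contains no point of $\omega$.*
2. *In a regular configuration, a tolled geodesic from $a$ to $b$ has at most $N\,\mathrm{plog}$ vertices. Its Euclidean length is at least $cN$, and its cost is at least $c$ times its length.*
3. *Almost surely on (R1), the ordinary geodesic from $a$ to $b$ is unique.*

*Proof.* Following a shortest curve in $\mathcal M$ in steps of $h$ joins any two points at total charge at most $N\,\mathrm{plog}$. So all edges of a tolled geodesic have length $o(N)$, and (A.1) and (R1) give part 1.

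A tolled geodesic from $a$ to $b$ has length at least $\|a-b\|\ge cN$, and hence has $j\ge cN/h$ edges. By (R3), $j\le C\cdot\mathrm{cost}$. Its length is at most $j+\mathrm{cost}$, which gives part 2.

For part 3, two different paths from $a$ to $b$ with edges of length at most $Ch$ differ in an edge $\{X_i,X_j\}$ between sample points. The mixed derivative in $(X_i,X_j)$ of the difference of their costs is, up to sign, the Hessian of $\|\cdot\|^\alpha$ evaluated on the two tangent spaces. This Hessian is positive definite with bounded condition number, and the tangent spaces are nearly equal. So the mixed derivative is nonzero. The first and second derivatives of a smooth function vanish almost everywhere on its zero set, so a tie has probability zero. ∎

In particular, the expected number of vertices of $\Gamma$ is at most $N\,\mathrm{plog}$.

Let $W\subset\mathcal M\setminus\{a,b\}$, and let $\omega'$ be a configuration outside $W$. Write $\pi(A\mid\omega')$ for the probability that the event $A$ occurs when $W$ is filled by a Poisson process of intensity $\mu$.

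**Lemma 2 (Resampling).** *Let $A,A'$ be events on which $W$ contains at most $q\le\mathrm{plog}$ points. If $\pi(A\mid\omega')\le\beta\,\pi(A'\mid\omega')$ for all $\omega'$, then*
$$P_m(A)\le2\beta\sum_{|m'-m|\le q}P_{m'}(A').$$

*Proof.* Take a Poisson process of intensity $\mu$ on $\mathcal M$. Let $p_m$ be the probability that it has $m$ points, and let $Q$ be its number of points outside $W$. Then
$$p_mP_m(A)\le E\big[\mathbf 1\{m-q\le Q\le m\}\,\pi(A\mid\omega')\big]\le\beta\sum_{|m'-m|\le q}p_{m'}P_{m'}(A').$$
Finally, $p_{m'}\le2p_m$ because $m$ and $m'$ are both within plog of $n$. ∎

## B Proof of Theorem 1

We construct a pattern in which a geodesic edge can be blocked without moving the geodesic. We then show that $\Gamma$ meets many copies of it.

### B.1 Stars

Fix a finite $0.01$-net $U$ of the unit sphere of $\mathbb R^d$, and fix $\lambda\in(2^{-1/\alpha},1)$. For $u\in U$, the *spoke* $u$ consists of an inner part $\{tu:0\le t\le1/2\}$ and an outer part $\{tu:1/2+g\le t\le1\}$. Its *nodes* are its points with $t\in\zeta\mathbb Z$. Its *pocket* is a ball of radius $\zeta$ whose center is at distance $\lambda g$ from both ends of the gap between the two parts.

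Choose $g$ so small that $3g^\alpha<0.005$ and that the outer part and pocket of each spoke are more than $4g$ from all other spokes. Then choose $\zeta$ sufficiently small in terms of $g$, $\lambda$ and $\alpha$, with $1/2,g\in\zeta\mathbb Z$.

Let $\sigma=\eta\,\ell^{1/(\alpha+d-1)}$, where the constant $\eta>0$ is chosen later. Place the pattern in the chart at a site $o$, with $\sigma$ as the unit of length. A configuration has a *star* at $o$ if $a,b\notin B(o,5\sigma)$ and this ball contains exactly one point within $\zeta^2\sigma$ of each node, and no other points. Every pocket $S$ has $\mu(S)\asymp\ell^\theta$.

**Lemma 3.** *Suppose that a configuration satisfies (R1) and has a star at $o$. Adding finitely many points to one pocket does not change the geodesics from $a$ to $b$. If such a geodesic visits the star, it has an edge whose lens contains a pocket of that star.*

*Proof.* Work in the chart, in units of $\sigma$. All relevant edges have length at most plog, so the distortion is $o(1)$ and is absorbed by the strict inequalities below.

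Let $Z$ be the set of star points together with any added points. Moving within one part of a spoke costs $O(\zeta^{\alpha-1})$. So two points on the same spoke are joined at cost at most $g^\alpha+e_\zeta$, where $e_\zeta\to0$ as $\zeta\to0$. Any two points of $Z$ are joined, through the center, at cost at most $3g^\alpha$.

Consider a portion $p,z_1,\dots,z_m,q$ of a geodesic with all $z_i\in Z$ and $p,q\notin Z$. By optimality, $\|p-z_1\|^\alpha\le\operatorname{dist}(p,Z)^\alpha+3g^\alpha$. These distances exceed $1$, so comparison with the tip of the best-aligned spoke gives
$$\|p-z_1\|\le\operatorname{dist}(p,Z)+3g^\alpha\le\|p\|-0.98.$$
Hence $\langle z_1,p/\|p\|\rangle\ge0.98$. Thus $z_1$ lies on the outer part of a spoke $u$ with $\langle u,p/\|p\|\rangle\ge0.97$. The same holds for $z_m$, $q$ and a spoke $u'$.

Suppose that $u=u'$. Then $\langle p,q\rangle\ge0.88\|p\|\|q\|$. By symmetry we may assume $\|p\|\ge\|q\|\ge4.9$, and then
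$$\|p-q\|\le\|p\|-0.38\|q\|<\|p-z_1\|.$$
This contradicts optimality. So $u\ne u'$.

The path $z_1,\dots,z_m$ costs at most $3g^\alpha$, so its edges have length at most $3g$. It can therefore enter and leave a pocket only from that pocket's spoke. Doing so costs at least $2(\lambda g-2\zeta)^\alpha>g^\alpha+e_\zeta$, which is not optimal. No geodesic uses an added point, and the first claim follows.

Since $u\ne u'$, the path leaves the outer part of $u$, and it must do so by an edge to the inner part of $u$. Up to errors $\zeta^2$, this edge has ends $(1/2+g+s)u$ and $(1/2-t)u$ with $s,t\ge0$. Its length is at least $g+s+t-2\zeta^2$. Every point of the pocket is within $\lambda g+\max(s,t)+2\zeta$ of both ends, and so lies in the lens. ∎

### B.2 The geodesic visits many stars

**Lemma 4.** *For each $\delta\in(0,1/(2d))$ there is $\eta>0$ such that, with probability tending to one, $\Gamma$ visits at least $cNn^{-\delta}$ stars.*

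*Proof.* Charge the toll $\tau=e^{-\sqrt\ell}$ at every point belonging to a star. Let $\Gamma^\tau$ be the tolled geodesic from $a$ to $b$, let $T^\tau$ be its total charge, and let $T=T(a,b)$. The toll at $x$ depends only on the configuration in $B(x,7\sigma)$.

Below we modify a regular configuration in a region of diameter at most plog, inserting at most plog points. By (R2), the tolls affected by such a modification total at most $\tau\,\mathrm{plog}=o(1)$.

*Step 1: creating long edges.* Put $s=6\sigma/c_0$ and $L=C_1s^\alpha$, with $C_1$ fixed below. Note that $h=o(L)$, because $(\alpha-1)(d-1)>0$. Let $Y$ count the edges of $\Gamma^\tau$ of length at least $s-1$.

In a regular configuration, cut $\Gamma^\tau$ into pieces of Euclidean length in $[L,2L]$ and one shorter remainder. By Lemma 1, there is a constant $c_1$, independent of $C_1$ and $\eta$, such that pieces of cost below $c_1L$ carry at most half of the cost. Each piece costs at most plog. So at least $N/\mathrm{plog}$ pieces cost $c_1L$ or more.

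Assign to each such piece a pair of sites $(o,o')$ within distance $1$ of its ends, and call these pairs *active*. Let $W_{oo'}$ be the $s$-neighborhood of the shortest curve in $\mathcal M$ from $o$ to $o'$. This curve has length at most $3L$. Discard the pairs for which $W_{oo'}$ contains $a$ or $b$. By (R2), at least $N/\mathrm{plog}$ active pairs remain.

Let $A_{oo'}$ be the event that the configuration is regular, $(o,o')$ is active, and all edges of $\Gamma^\tau$ with an end in $W=W_{oo'}$ are shorter than $s$. On this event, replace the contents of $W$ by a *road*: one point in each of a sequence of balls of radius $\nu/4$, spaced $\nu$ apart along the curve.

Reroute $\Gamma^\tau$ along the road, from the vertex before its first visit to $W$ to the vertex after its last. The removed portion costs at least $c_1L$. For a large constant $C_1$ and a small constant $\nu$, the new portion costs at most
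$$2(3s)^\alpha+(3L/\nu)(2\nu)^\alpha\le c_1L/2 .$$
A path that avoids $W$ was available before, and its charge has changed by $o(1)$. Therefore every new tolled geodesic visits the road. In particular, it has an edge of length at least $s-1$ with an end in $W$.

A Poisson filling of $W$ is a road with probability at least
$$\exp\{-\mu(W)-CL\}\ge\exp(-CLs^{d-1})\ge n^{-\delta/2},$$
provided that $\eta$ is small. Apply Lemma 2 to each $A_{oo'}$ with $\beta=n^{\delta/2}$, and sum over pairs. Each point lies in at most plog of the sets $W_{oo'}$. An active pair for which $A_{oo'}$ fails already has a long edge with an end in $W_{oo'}$. We obtain
$$N/\mathrm{plog}\le\mathrm{plog}\cdot E_nY+\sum_{o,o'}P_n(A_{oo'})\le n^{\delta/2}\,\mathrm{plog}\cdot\max_{|m-n|\le\mathrm{plog}}E_mY. \tag{B.1}$$

*Step 2: creating stars.* In a regular configuration, each edge counted by $Y$ has an empty central ball. This ball contains $W=B(o,5\sigma)$ for some site $o$, and each site arises from at most plog edges. Let $A_o$ be the event that the configuration is regular and $o$ arises in this way.

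A Poisson filling of $W$ is a star with probability at least $\exp(-C\sigma^d)=n^{-o(1)}$. By (A.1), passing through a new point saves at least $c_0(s-1)^\alpha$, while tolls change by $o(1)$. So every new tolled geodesic visits the star.

Let $V$ count the vertices of $\Gamma^\tau$ that belong to stars. Lemma 2, summed over $o$, gives
$$E_mY\le o(1)+n^{o(1)}\max_{|m'-n|\le\mathrm{plog}}E_{m'}V.$$
Since $T^\tau-T\ge\tau V$ and $\tau=n^{-o(1)}$, (B.1) shows that for some $m$ within plog of $n$,
$$E_m(T^\tau-T)\ge Nn^{-\delta}. \tag{B.2}$$

*Step 3: concentration.* Let $F$ be $T$ or $T^\tau$, and put $\Delta_m=F(\omega_m)-F(\omega_{m-1})$. Suppose that both configurations are regular. Deleting a vertex from a geodesic merges two edges of length at most $Ch$, so $|\Delta_m|\le\mathrm{plog}$. Moreover, $\Delta_m=0$ unless $X_m$ is within $7\sigma$ of a vertex of one of the two minimizing paths.

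For the path in $\omega_{m-1}$, this has probability at most $(N/n)\,\mathrm{plog}$, by independence and Lemma 1. For the path in $\omega_m$, the same bound follows from exchangeability, Lemma 1 and (R2). Irregular configurations contribute negligibly, since $F\le CN^\alpha$ always. Hence
$$E|\Delta_m|+E\Delta_m^2\le(N/n)\,\mathrm{plog}.$$

It follows that $E_mF-E_nF=o(1)$. The Efron–Stein inequality gives $\operatorname{Var}F(\omega_n)\le nE\Delta_n^2\le N\,\mathrm{plog}$. As $\delta<1/(2d)$, (B.2) and Chebyshev's inequality yield
$$P_n(T^\tau-T\ge Nn^{-\delta}/2)\to1.$$
Finally, $T^\tau-T$ is at most the number of vertices of $\Gamma$ that belong to stars, and each star has a bounded number of points. ∎

### B.3 Filling a pocket

By monotonicity, we may take $k=\lfloor(\kappa-\varepsilon)\ell/\log\ell\rfloor$ with $\varepsilon<\kappa$. For a pocket $S$ at a site $o$, let $A_S$ be the event that:

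- the configuration is regular and has a star at $o$;
- $\Gamma$ is unique and has no blocked edge;
- the lens of some edge of $\Gamma$ contains $S$.

On $A_S$ the pocket is empty. Let $A'_S$ consist of the configurations obtained from those in $A_S$ by adding exactly $k$ points to $S$.

By Lemma 3, the addition leaves $\Gamma$ unchanged. So on $A'_S$, the geodesic has a blocked edge, and all its blocked edges are within $Ch$ of $S$. Consequently, a configuration belongs to at most plog of the events $A'_S$. Lemma 2 applies with
$$\beta=\frac{k!}{\mu(S)^k}\le\ell^{(1-\theta)k}\le Nn^{-\varepsilon(1-\theta)}.$$
Together with Lemmas 3 and 4, it gives
$$cNn^{-\delta}\big\{P_n(\Gamma\text{ has no blocked edge})-o(1)\big\}\le\sum_SP_n(A_S)\le Nn^{-\varepsilon(1-\theta)}\,\mathrm{plog}.$$
Choose $\delta<\varepsilon(1-\theta)$. With probability tending to one, the unique geodesic then has a blocked edge, which is absent from $G_k^+$. ∎

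## C Proof of Proposition 1

Uniqueness is in Lemma 1. The lower bound follows from Lemma 4, since an edge entering a star has length at least $3\sigma$.

For the upper bound, tile the chart at a site by the cubes $w(i+[-1/2,1/2)^d)$, $i\in\mathbb Z^d$, where $w\le Ch$ is a power of two. *Layer* $j$ is the union of the cubes with $\|i\|_\infty=j$. Call a layer *$\varepsilon$-open* if both of the following hold:

- each of its points is within $\varepsilon w$ of a sample point in the layer;
- $T(x,y)\le\varepsilon w^\alpha$ for all sample points $x,y$ in the layer.

**Lemma 5.** *For each $\varepsilon>0$ there are $\delta,c,w_0>0$ such that, for $w\ge w_0$ and $J\le\delta w^{\alpha-1}$,*
$$P_n(\text{none of the layers }1,\dots,J\text{ is }\varepsilon\text{-open})\le\exp(-cJw^d).$$

*Proof.* Write $|\cdot|$ for volume in the chart. A set $S$ contains no sample point with probability at most $e^{-c_2|S|}$.

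Since $d\ge2$, any two cubes of layer $j$ are joined within the layer by a chain of at most $Cj$ distinct cubes, with consecutive cubes sharing a face. Fix one chain for each pair, and call its union a *tube*. Let $t_0$ be a large power of two and $\delta$ a small power of two. A *certificate* for the layer is a set of one of two types:

1. a dyadic subcube of the layer of side $\delta w$;
2. a union of $p=\lceil t^{-d}\max(t^{-\alpha}|Q|,w^d)\rceil$ dyadic subcubes of side $t\in[t_0,\delta w]$ of a tube $Q$.

For given $Q$ and $t$, the number of certificates of the second type is at most $(et^\alpha)^p\le\exp(c_2pt^d/2)$, if $t_0$ is large. Summing over all certificates of one layer,
$$\sum_Se^{-c_2|S|}\le w^C\big(e^{-c_2\delta^dw^d}+e^{-c_2w^d/2}\big)\le e^{-cw^d}.$$
Certificates of different layers are disjoint. So the probability that all $J$ layers have an empty certificate is at most $e^{-cJw^d}$.

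It remains to show that a layer without an empty certificate is $\varepsilon$-open. The first condition holds for small $\delta$. For the second, let $\rho(z)$ be the distance from $z$ to the sample, and put $\phi=1+\rho$. Any curve $\gamma$ between sample points $x,y$ satisfies
$$T(x,y)\le6^\alpha\Big(1+\int_\gamma\phi^{\alpha-1}\Big). \tag{C.1}$$
To see this, move along $\gamma$ from $z$ by arc length $\phi(z)/2$, repeat, and replace each position by a nearest sample point. The resulting edge has length at most $3\phi(z)$, whereas a full step contributes at least $2^{-\alpha}\phi(z)^\alpha$ to the integral. At the start of the last, incomplete step, $\phi\le2$. This proves (C.1).

In our layer, $\phi\le C\delta w$. For each dyadic $t\in[t_0,\delta w]$, the empty subcubes of side $t$ in a tube $Q$ have total volume at most $t^{-\alpha}|Q|+w^d$. Summing over scales and using $|Q|\le CJw^d$,
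$$\int_Q\phi^{\alpha-1}\le C|Q|+C\sum_tt^{\alpha-1}\big(t^{-\alpha}|Q|+w^d\big)\le C(\delta+\delta^{\alpha-1})w^{\alpha+d-1}.$$
Here $C$ does not depend on $\delta$.

Take the tube joining the cubes of $x$ and $y$. Translate the polygon through its cube centers by a uniform vector in $[-w/2,w/2)^d$. The mean integral of $\phi^{\alpha-1}$ along the translate is at most $2w^{1-d}\int_Q\phi^{\alpha-1}$. Joining its ends to $x$ and $y$ by segments adds at most $Cw(\delta w)^{\alpha-1}$. By (C.1),
$$T(x,y)\le C+C(\delta+\delta^{\alpha-1})w^\alpha\le\varepsilon w^\alpha$$
for small $\delta$ and large $w_0$. ∎

Now put $R=C_2\ell^{1/(\alpha+d-1)}$. With probability tending to one, the configuration is regular and no empty ball of radius $c_0R$ is centered within $\ell^\alpha$ of $a$ or $b$. Suppose that the longest edge $\{x,y\}$ of $\Gamma$ has length $r>R$. Then $r\le Ch$ and its central ball is empty, so $x$ is farther than $\ell^\alpha/2$ from $a$ and $b$.

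Take a site within distance $1$ of $x$ and a power of two $w\in[4r,8r)$. Use Lemma 5 with $\varepsilon=8^{-\alpha}$ and $J=\lfloor\delta w^{\alpha-1}\rfloor$. The points $x,y$ lie in layer $0$, while $a,b$ lie beyond layer $J$. No edge of $\Gamma$ is long enough to skip a layer.

Hence each of the layers $1,\dots,J$ contains a vertex of $\Gamma$ before the edge $\{x,y\}$ and a vertex after it. The least cost between these two vertices is at least $r^\alpha>\varepsilon w^\alpha$, so none of the layers is $\varepsilon$-open. By a union bound over sites and scales, this has probability at most $n\,\mathrm{plog}\cdot\exp(-cR^{\alpha+d-1})$, which tends to zero for large $C_2$. ∎

## D Proof of Theorem 2

We may take $k=\lceil(\kappa+\varepsilon)\ell/\log\ell\rceil$. With probability tending to one:

- the configuration is regular, and all edges of $\Gamma$ have length at most $R$;
- the balls $B(a,12R)$ and $B(b,12R)$ each contain fewer than $k$ points, since $R^d\asymp\ell^\theta=o(k)$;
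- no sample point has $k$ other points within distance $1/\ell$, since $n(C\ell^{-d})^{k-2}\to0$ by $d\kappa>1$.

For each power of two $t\in[1/\ell,2R]$, fix a maximal $t$-separated set and consider the balls $W$ of radius $3t$ about its points. Keep those that contain neither $a$ nor $b$. Let $A_W$ be the event that the configuration is regular, $W$ contains at least $k$ points, and $\Gamma$ has an edge longer than $t/2$ with both ends in $W$. If the three properties hold and $\Gamma\not\subset G_k^-$, some $A_W$ occurs. Also,
$$\pi(A_W\mid\omega')\le\mu(W)^k/k!.$$

Fix an outside configuration $\omega'$ that has a filling in $A_W$. Let $p$ and $q$ be the first and last vertices in $W$ of the corresponding geodesic $\Gamma$. The portion between them costs at least $(t/2)^\alpha$.

There is a curve of length at most $Ct$ in $W$ from $p$ to $q$, passing through the center. Divide it equally by points $p=z_0,\dots,z_j=q$. For a large constant $j$, the resulting cost is at most $j(Ct/j)^\alpha\le(t/2)^\alpha/2$.

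Now refill $W$ with exactly $j+1$ points, the $i$-th lying in $W\cap B(z_i,\ell^{-2\alpha})$. Such fillings have Poisson probability at least $e^{-\mu(W)}/\mathrm{plog}$. The displacements change the cost of the rerouted path by at most $Ch^{\alpha-1}\ell^{-2\alpha}=o(t^\alpha)$. So this path is strictly cheaper than $\Gamma$, while no path avoiding $W$ is. Every new geodesic therefore visits $W$.

Let $A'_W$ be the event that $W$ contains $j+1$ points and the geodesic visits it. Since $\mu(W)\le C\ell^\theta$, Lemma 2 applies with
$$\beta=\mathrm{plog}\cdot e^{\mu(W)}\frac{\mu(W)^k}{k!}\le n^{-(\kappa+\varepsilon)(1-\theta)+o(1)}=N^{-1}n^{-\varepsilon(1-\theta)+o(1)}.$$
Each vertex belongs to a bounded number of the balls at each of the $O(\log\ell)$ scales. By Lemma 1, $\sum_WP_m(A'_W)\le N\,\mathrm{plog}$. Therefore
$$\sum_WP_n(A_W)\le n^{-\varepsilon(1-\theta)+o(1)}\to0. \qquad∎$$

## E Proof of Theorem 3

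Put $v=2^{-d/\alpha}$. Lemma 1(1) and Lemma 5 hold, with the same proofs, when $a$ and $b$ are omitted.

**Upper bound.** Let $k=\lfloor(1/v+1/2)\ell\rfloor$. Every edge of a geodesic is itself a geodesic. It thus suffices to exclude pairs $x,y$ with $T(x,y)=r^\alpha$, where $r=\|x-y\|$, for which $B(x,r)$ contains at least $k$ points.

By Lemma 1 and a binomial tail bound, we may assume that $c\ell^{1/d}\le r\le Ch$. Fix a small $\varepsilon>0$. By Lemma 5, there is a constant $J$ such that, with probability tending to one, one of the first $J$ layers is $\varepsilon$-open at every site and every relevant scale.

Take a site $o$ within distance $1$ of $x$, a power of two $w\in[4r,8r)$, and such a layer $\mathcal L$. Writing $T(x,\mathcal L)$ for the least cost from $x$ to a sample point of $\mathcal L$, we have
$$r^\alpha\le T(x,\mathcal L)+\varepsilon w^\alpha+T(y,\mathcal L).$$
So some $z\in\{x,y\}$ satisfies $T(z,\mathcal L)^{1/\alpha}\ge(2^{-1/\alpha}-C\varepsilon)r$.

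For a small constant $\nu$, let $H$ be the set of points in layers $0,\dots,J$ at which $\rho>\nu r$. Follow any ray from $z$. At each step, advance by $\nu r$ and then continue to the first point outside $H$, stopping as soon as $\mathcal L$ is reached. Replace the positions by nearest sample points, choosing the last one in $\mathcal L$.

This gives at most $CJ/\nu$ edges. The $i$-th has length at most $g_i+C\nu r$, plus $\varepsilon w$ for the last edge, where the $g_i$ are lengths of disjoint intervals of the ray inside $H$. By Minkowski's inequality,
$$T(z,\mathcal L)^{1/\alpha}\le\sum_ig_i+C\nu r(J/\nu)^{1/\alpha}+\varepsilon w.$$
Choose $\nu$ so that the middle term is at most $\varepsilon r$. Every ray from $z$ then meets $H$ in length at least $(2^{-1/\alpha}-C\varepsilon)r$. By polar integration, the volume of $H$ is at least that of a ball of this radius.

Cover $H$ by empty dyadic cubes whose side is a small fixed fraction of $w$, and call their union $S$. Enclose $B(x,r)$ in a ball $B$ centered at $o$, rounding its radius up to a multiple of $\varepsilon w$. There are $O(n)$ possible pairs $(S,B)$ in total. By continuity of $f$, we have $\mu(S)\ge(v-C\varepsilon)\mu(B)$, with $C$ independent of $\varepsilon$.

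If $S$ is empty and $B$ contains $k$ points, the first $k$ observations to fall in $B\cup S$ all miss $S$. For a fixed pair this has probability at most $(1+v-C\varepsilon)^{-k}$. Since $(1/v+1/2)\log(1+v)>1$, the union bound tends to zero for small $\varepsilon$.

**Lower bound.** We may assume that $v<1/2$. Put $t=(1+\varepsilon)2^{-1/\alpha}$ with $\varepsilon$ small. Choose $n/\mathrm{plog}$ pairs $x_i,y_i\in\mathcal M$ such that $r_i=\|x_i-y_i\|$ satisfies $2\mu(B(x_i,tr_i))=(1-\varepsilon)\ell$, and such that the balls $B(x_i,3r_i)$ are disjoint. Let $V_i=B(x_i,tr_i)\cup B(y_i,tr_i)$, so that $\mu(V_i)\le(1-\varepsilon+o(1))\ell$. Consider the event that:

- $V_i$ contains exactly two points, one in $B(x_i,1)$ and one in $B(y_i,1)$;
- each of $B(x_i,r_i-3)\setminus V_i$ and $B(y_i,r_i-3)\setminus V_i$ contains at least $k_0=(1-2\varepsilon)\{1/(2t^d)-1\}\ell$ points.

For a Poisson process of intensity $\mu$, the first requirement has probability at least $n^{-1+\varepsilon-o(1)}$. The second is independent of it and has probability tending to one. The events for different $i$ are independent, so they all fail with probability at most $\exp(-n^{\varepsilon/2})$. Conditioning on exactly $n$ points multiplies this bound by $O(\sqrt n)$.

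When one of the events occurs, every indirect path between its two points costs at least $2(tr_i-1)^\alpha>(r_i+2)^\alpha$. Their direct edge is then the only geodesic, and both of its ranks exceed $k_0$. Hence $K_n^+\ge k_0$. Finally, $k_0/\ell\to2^{d/\alpha-1}-1$ as $\varepsilon\downarrow0$. ∎
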